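# The limits of monotone reducibility for tree-like relational features

Claude

*Autonomous unpublished manuscript*

**Abstract** Block-wise construction of tree-like features discards a block once every feature containing it is known to be reducible. For H-reducibility, a depth-preserving variant of θ-reducibility, a polynomial-time test on the block suffices. We show that this cannot be extended to θ-reducibility. Deciding whether a block occurs in some θ-irreducible feature of a template is NEXPTIME-hard, even with two binary predicates and one unary predicate. Deciding whether two templates define the same features up to logical equivalence is coNEXPTIME-hard, even if they differ in one atom. When substitutions must preserve the root atom, the two problems are complete for these classes. When types may be recursive, neither problem has an elementary-time algorithm.

**Keywords** Inductive logic programming · Propositionalization · θ-subsumption · Language bias · Lower bounds

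## 1 Introduction

The system RELF of Kuželka and Železný (2011) assembles tree-like features from smaller conjunctions called blocks, following a list of mode declarations called a template. One of its aims is to avoid features that have a shorter equivalent. Since the θ-reduction of a feature may violate the template, RELF uses *H-reduction*, in which substitutions preserve depth.

H-reducibility is monotone: a feature with an H-reducible block is H-reducible. The resulting pruning is also exact. If an H-irreducible block occurs in any feature, we obtain an H-irreducible one by keeping a single child atom at each variable outside the block.

However, H-reduction misses some logical equivalences. It is natural to ask for an equally exact rule for θ-reduction, which would discard a block precisely when no irreducible feature of the template contains it. The request looks modest. It involves no examples, and θ-reducibility of a single tree-like feature can be tested in polynomial time.

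We prove that such a rule must solve a NEXPTIME-hard problem, so it cannot run in polynomial time. This needs no complexity assumption. It remains true if a feature counts as reducible only when its shorter equivalent also obeys the template. The same construction shows that it is coNEXPTIME-hard to tell whether deleting one declaration changes what a template can express. For root-preserving substitutions, we prove matching upper bounds for occurrence in an irreducible feature and for template equivalence. Without the order on types that templates require, the problems become non-elementary.

The difficulty in the proof is that a template is a weak constraint. It cannot require two child atoms at one variable, and it cannot compare two branches. We get both effects from the requirement that one block survive reduction. A branch that would fold into the rest of the feature must be protected by additional atoms. These atoms give the next branch a new place to fold into, so it too needs protection. We arrange that each protecting part contains the run of an automaton on the preceding one.

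Section 2 recalls the setting and Sect. 3 states the results. Section 4 introduces the automata. Sections 5 and 6 translate them into templates. Section 7 reviews related work and Sect. 8 concludes. Lemmas and proofs are collected in the Appendix.

## 2 Features

The following definitions are those of Kuželka and Železný (2011), with recursive templates added.

**Definition 1 (Template)** A *recursive template* is a finite set of ground atoms whose arguments are marked as inputs (+) or outputs (−), with at most one input per atom. Its constants are called *types*. It is a *template* if the graph leading from the input type of each atom to its output types is acyclic.

**Definition 2 (Feature, Block)** A *τ-feature* is a connected constant-free conjunction $F$ with a typing $\theta$ such that $F\theta\subseteq\tau$ and every variable has exactly one output occurrence and at least one input occurrence. We require an atom without an input, which is automatic for templates.

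This atom is unique and is called the *root*. The feature is a tree in which the children of an atom are its outputs, and the children of a variable are the atoms having it as input. A non-root atom together with its descendants is a *block*, which is said to *occur* in $F$.

A *homomorphism* from $F$ to $G$ is a substitution that takes every atom of $F$ to an atom of $G$. Two conjunctions are *equivalent* if each has a homomorphism to the other.

**Definition 3 (Irreducibility)** A feature is *irreducible* if every homomorphism from it to itself is onto, or equivalently, if no shorter conjunction is equivalent to it. A τ-feature is *minimal* if no shorter τ-feature is equivalent to it. The *rooted* versions of these notions, and of equivalence, admit only homomorphisms that take root to root.

The rooted notions are the appropriate ones when a feature is the body of a clause whose head contains the variables of the root.

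*Example 1* Let $\tau$ consist of $tie(-x,-y)$, $p(+x)$, $tie(-x',+y)$, $p(+x')$ and $q(+x')$. The irreducible block $tie(X',Y)\wedge p(X')$ occurs in no irreducible τ-feature, because it folds onto the compulsory atoms $tie(X,Y)\wedge p(X)$. Adding $q(X')$ prevents the fold.

## 3 Exact pruning

We study three problems, each of which also has a rooted version.

- **Occurrence.** Given $\tau$ and a block $B$, does $B$ occur in an irreducible τ-feature?
- **Minimal occurrence.** Given $\tau$ and $B$, does $B$ occur in a minimal τ-feature?
- **Template equivalence.** Given $\tau_1$ and $\tau_2$, is every feature of either template equivalent to a feature of the other?

**Theorem 1** *Occurrence and Minimal occurrence are NEXPTIME-hard, and Template equivalence is coNEXPTIME-hard. The same holds for their rooted versions. Two binary predicates and one unary predicate suffice, and the two templates may be taken to differ in one atom.*

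**Theorem 2** *For non-recursive templates, rooted Occurrence is in NEXPTIME and rooted Template equivalence is in coNEXPTIME. Both are therefore complete for their classes.*

The number of irreducible features of a template can grow as a tower of exponentials. Theorem 2 holds because a witnessing feature can always be replaced by one of singly exponential size.

**Theorem 3** *For recursive templates over the same three predicates, none of the three problems, rooted or not, can be decided in time bounded by a tower of exponentials of fixed height.*

## 4 Cascades

We reduce from a problem about alternating automata that walk on finite, rooted, labelled trees. Each automaton reads the run of the one before it.

**Definition 4 (Automaton, Run)** An *automaton* has finitely many states, one of them initial. A state $q$ has a label $rd(q)$ that it reads, a label $wr(q)$ that it writes, a direction (*up* or *down*), and a list of *demands*, each a set of states.

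The *targets* of $q$ at a node $t$ are the nodes labelled $rd(q)$ among $t$ and its children, if the direction is down, or among $t$ and its parent, if it is up.

For $t$ labelled $rd(q)$, a *run from* $(q,t)$ is a finite tree whose root has state $q$ and position $t$. For each demand $D$ of $q$, one state $q'\in D$ is selected, and the root receives as a subtree a run from $(q',t')$ for every target $t'$ of $q'$ at $t$. The *output* of the run is obtained by labelling each node with the label its state writes.

An empty demand makes a run impossible. A selected state without targets simply contributes no subtree.

**Definition 5 (Cascade)** A *cascade* is a sequence $A_1,\dots,A_N$ of automata whose initial states read and write the label $o$. Let $C_0$ be a single node labelled $o$. The cascade *accepts* if there are trees $C_1,\dots,C_N$ such that $C_j$ is the output of a run of $A_j$ from its initial state at the root of $C_{j-1}$. An automaton is *acyclic* if the graph leading from each state to the members of its demands is acyclic.

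**Theorem 4** *Acceptance is NEXPTIME-hard for cascades of three acyclic automata. For arbitrary cascades it cannot be decided in elementary time.*

## 5 Links and gates

Our templates use the predicates $arc/2$, $tie/2$ and $exit/1$. We describe them by diagrams.

**Definition 6 (Diagram, Link)** A *diagram* is a finite directed graph whose edges are called *letters* and some of whose sinks are *exits*. The letters carry a partial order, read "$a$ *opens* $b$". In particular, each letter opens itself.

Number the letters $1,\dots,k$. Let $P$ be a path rising from height $0$ to height $2k+1$, each step being an atom $arc(\text{lower},\text{upper})$. Obtain $P_a$ from $P$ by replacing the step from $2i-1$ to $2i$ with a *zigzag* (up, down, up) for every letter $i$ that $a$ opens. The *$a$-link* is the path that descends $P$, ascends $P_a$, descends $P_a$ and ascends $P$. These four parts are its *quarters*.

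The vertices of the diagram become types. A letter $a$ from $p$ to $q$ contributes an $a$-link from $p$ to $q$ with fresh internal types. In each of its atoms, the argument nearer to $p$ is the input. An exit $p$ contributes $exit(+p)$.

Two vertices $p,q$ may also be joined by a *gate*, with a fresh type $y$:

- a *tie-gate* consists of $tie(+p,-y)$ and $tie(-q,+y)$;
- an *arc-gate* consists of $arc(-y,+p)$ and $arc(+y,-q)$.

In a feature, a variable whose type is a vertex of the diagram is a *joint*. An *$a$-child* of a joint $u$ is a joint reached from $u$ by descending an $a$-link.

A homomorphism can be pictured as a walker. While we descend an $a$-link of the source, the walker stays put or crosses one link whose letter $a$ opens. If it reaches an exit, it can stay there and absorb the rest of the branch. To prevent a fold, the source must offer a way down that keeps the walker from every exit.

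## 6 A template for a cascade

Fix a cascade $A_1,\dots,A_N$, regarding all its demands as distinct objects. Define sets of *messages* by $M_N=\{*\}$ and $M_{j-1}=M_j\cup\{\text{demands of }A_j\}$. Write $M_0=\{m_1,\dots,m_r\}$, and put

$$\kappa_j=3r+j,\qquad \nu_0=0,\quad \nu_j=2\kappa_{j-1}+\nu_{j-1}+2,\qquad \ell_{-1}=2,\quad \ell_j=\ell_{j-1}+\kappa_j+1 .$$

**The spine.** The spine vertices are $x_0,x_1,x_2,s_0,\dots,s_{N+1}$.

- A tie-gate leads from $x_0$ to $x_1$. Its first atom is declared $tie(-x_0,-y)$ and is the only atom without an input.
- A letter $g$ leads from $x_1$ to $x_2$.
- Consecutive vertices among $x_2,s_0,\dots,s_{N+1}$ are joined alternately by tie-gates and arc-gates, starting with a tie-gate.
- A letter $z_i$ leads from $x_i$ to an exit, for $i=0,1,2$.
- Each of $x_1,s_0,\dots,s_{N+1}$ has a *plug*, a path of $\ell_N$ letters to an exit.
- For $0\le j\le N$, *piece $j$* begins at $s_j$ with a *stem*, a path of $\ell_{j-1}$ letters.

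Every exit is a separate vertex.

**The order.** The letter $z_0$ has rank $-2$, and $g,z_1,z_2$ have rank $-1$. Letters of piece $j$ have rank $j$, and plug letters have rank $N+1$. Every letter opens itself and all letters whose rank is lower by at least two. The only other pairs are those listed explicitly, and in these the ranks differ by one. This defines a partial order. The first listed pair is that $z_2$ opens $z_0$.

Letters of a piece are grouped into *classes*: *stem*, *local*, *leave*, *travel*, *enter*, and classes $(\lambda,m)$ of *locks*, where $\lambda$ is a label and $m$ a message. A letter of piece $j$ *opens a class* if it opens all letters of that class in piece $j-1$.

**Piece 0.** Both stem letters open $z_1$. The stem is followed by $r$ segments. Segment $i$ starts with two letters that open $g$ and lead to a vertex $c_i$. From $c_i$, a *side letter* followed by a lock of class $(o,m_i)$ leads to an exit. For $i<r$, the side letter opens $z_1$, and another letter, which opens $z_2$, leads from $c_i$ to the start of segment $i+1$. All letters other than the stem and the locks are local.

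**Piece $j\ge1$.** Write $\kappa=\kappa_{j-1}$ and $\nu=\nu_{j-1}$. Each state $q$ of $A_j$ is a vertex. The stem letters open the class stem, and the stem ends at the initial state. From $q$, an *approach* of $\kappa$ local letters, each opening the class local, leads to a vertex $q^\bullet$. The letters out of $q^\bullet$ are called *options*. There are three kinds.

(a) For each $m\in M_j$ there is a local letter that *answers* $m$. It is followed by a lock of class $(wr(q),m)$ ending at an exit.

(b) For each demand $D$ of $q$ and each $q'\in D$ there is a leave letter that answers $D$. It is followed by $\nu_j$ travel letters and an enter letter ending at $q'$. The travel letters open one class each, in the order

$$\begin{aligned}&\text{local}^{2\kappa}\ \text{leave}\ \text{travel}^{\nu}\ \text{enter}&&\text{if }q'\text{ has direction down},\\ &\text{local}^{\kappa}\ \text{enter}\ \text{travel}^{\nu}\ \text{leave}\ \text{local}^{\kappa}&&\text{if }q'\text{ has direction up}.\end{aligned}\tag{1}$$

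(c) There is a *stop* letter, which has no class, answers nothing and ends at an exit.

Call a message *live* for $q$ if it belongs to $M_j$ or is a demand of $q$. Each option opens the class $(rd(q),m)$ for every live $m$ that it does not answer.

The intention is that the walker poses a message by standing in front of its lock, and any option that fails to answer lets it out. Demands force a run of $A_j$. Messages in $M_j$ force the locks needed by the later pieces.

Let $\tau$ be the resulting set of declarations. Let $B$ be one copy of the plug at $s_{N+1}$, including its exit atom. Let $\tau'$ be $\tau$ without the declaration of that exit atom. All three are computable in time polynomial in the size of the cascade, and $\tau$ is non-recursive if the automata are acyclic.

**Theorem 5** *(i) If the cascade accepts, then $B$ occurs in an irreducible τ-feature that is equivalent to no τ′-feature.*

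*(ii) Otherwise, every τ-feature in which $B$ occurs is rooted-equivalent to a shorter τ-feature, and every τ-feature is rooted-equivalent to a τ′-feature.*

## 7 Related work

The closest work is that of Kuželka and Železný (2011), from which we take templates, blocks and monotone pruning. They observe that θ-reduction can lead outside a template, but they do not study exact pruning for it.

Testing one unrestricted clause or graph for irreducibility is coNP-complete (Gottlob and Fermüller 1993; Hell and Nešetřil 1992). For tree-like conjunctions it is polynomial, by acyclic query evaluation (Yannakakis 1981). Our problems quantify over all completions allowed by a template, and we know of no earlier bounds for them.

Recent systems prune a redundant rule together with its specializations (Cropper and Cerna 2025; Cropper et al. 2025). They use sufficient conditions drawn from background knowledge or examples. Fitting a conjunctive query to examples is coNEXPTIME-complete (see ten Cate and Dalmau 2015), but that hardness comes from products of examples, which are absent here. Tree automata with constraints between siblings (Bogaert and Tison 1992) compare subtrees explicitly, which templates cannot do.

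Two of our tools are borrowed. Representing set inclusion by paths with optional zigzags comes from reductions of constraint satisfaction to digraphs (Feder and Vardi 1998; Bulín et al. 2015). Cascades are a variant of compositions of tree-walking transducers (Engelfriet et al. 2021), and non-elementary complexity is familiar for compositions of two-way devices (Engelfriet 1991). Theorem 4 is thus only a convenient starting point. The new steps are Theorem 5 and the small witnesses behind Theorem 2.

## 8 Conclusions

Exact block-wise pruning is cheap for H-reduction and provably intractable for θ-reduction. Every polynomial-time rule that keeps all blocks of irreducible features must, on some templates, also keep a block that occurs only in features with a shorter equivalent in the same template. Our hard templates declare a predicate with modes in both directions, and the lower bounds depend on this.

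Some questions remain open. We have no matching upper bound for the unrooted problems or for Minimal occurrence. For recursive templates, we do not know whether the problems are decidable.

## Appendix: Theorems and proofs

Lemmas 1–5 concern the template of Sect. 6. Let $F$ be a τ-feature, let $G\subseteq F$, and let $w$ be a joint at the end of some link of $G$. An *$a$-move* from $w$ either stays at $w$ or crosses, in either direction, a link of $G$ whose letter $a$ opens.

Features may branch inside links and gates. We call $F$ *plain* if every variable other than a joint has exactly one child.

**Lemma 1** *(i) For every $a$-move from $w$ to $w'$, the $a$-link maps into $G$ with its ends going to $w$ and $w'$.*

*(ii) If $F$ is plain, a homomorphism from the $a$-link to $F$ that sends the first end to a joint $w$ sends the second end to the result of an $a$-move from $w$.*

*Proof* Flattening zigzags maps $P_a$ onto $P$, and onto $P_b$ whenever $a$ opens $b$. This gives (i). For a move that stays, all four quarters go onto a straight quarter at $w$.

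For (ii), note that the homomorphism preserves heights. Deleting the variables of heights $0$ and $2k+1$ splits the $arc$-atoms of $F$ into the interiors of quarters, leaving the midpoints of arc-gates isolated. So each quarter maps onto a quarter, ends to ends. Counting atoms between consecutive heights shows that the source quarter has every zigzag of its image. Hence $P$ maps only onto $P$, and $P_a$ maps onto $P_b$ only if $a$ opens $b$.

The first quarter therefore goes down a straight quarter of some link $L$ at $w$. If the second returns to $w$, the third goes down a straight quarter and the fourth returns to $w$. Otherwise the second reaches the middle of $L$. Then $a$ opens the letter of $L$, and the last two quarters lead to an end of $L$. □

For a joint $u$, let $F_u$ consist of the atoms below $u$ that are reached without entering a gate. Call $(u,w)$ *blocked* if no homomorphism from $F_u$ to $G$ sends $u$ to $w$.

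**Lemma 2** *Let $(u,w)$ be blocked. Then $exit(w)\notin G$. If $u$ is not an exit, there is a letter $a$, called a blocking letter, such that for every $a$-move from $w$ to $w'$ some $a$-child $u'$ of $u$ has $(u',w')$ blocked.*

*Proof* Every variable has a child, so every link that is begun is completed. The atoms between a joint and its $a$-children map by their types onto a single $a$-link.

If $exit(w)\in G$, Lemma 1(i) lets us send all joints of $F_u$ to $w$. If there is no blocking letter, choose for each $a$ an $a$-move to some $w_a$ that forms a blocked pair with no $a$-child. Send the $a$-children to $w_a$ and extend the map below each of them. In either case $(u,w)$ is not blocked. □

We use two consequences. First, a blocking letter opens no link from $w$ to an exit of $G$. Second, along an unbranched path of the diagram we may prescribe any sequence of legal moves and still obtain a blocked pair. In particular, a stem or plug cannot supply the blocking letter if its letters suffice to walk from $w$ to an exit.

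**Lemma 3** *There is no injective homomorphism from $B$ to a τ′-feature.*

*Proof* Let $i$ be the number of the last letter of $B$. No other letter opens it, and a τ′-feature cannot use its link. So in a τ′-feature, every atom between heights $2i-1$ and $2i$ has an end, namely its output, that lies in no other such atom. The middle atom of a zigzag at these heights in $B$ has no such end. A homomorphism from $B$ preserves heights because it preserves the exit atom, so it cannot be injective. □

**Lemma 4** *If a rooted-minimal τ-feature $F$ is not a τ′-feature, then the cascade accepts.*

*Proof* The feature contains a path from the root through a whole plug at $s_{N+1}$. Let $X_0$ be the root's joint, and let $X_1,X_2,S_0,\dots,S_{N+1}$ be the spine joints on this path. Put $S_{-1}=X_2$.

We will repeatedly send all spine joints of a block to one joint $W$. Its gates can be mapped accordingly if the target contains atoms $tie(W,\cdot)$ and $arc(\cdot,W)$.

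*Step 1: $X_1$ has a $z_1$-link.* The joint $X_0$ has a $z_0$-link, since it must have a child. Suppose $X_1$ has no $z_1$-link, and consider the block headed by the gate atom with output $X_1$. Send its spine joints to $X_0$, letting its $g$-links stay there. Its $z_2$-links, stems and plugs all begin with a letter that opens $z_0$, so they reach an exit. Thus the block maps into the rest of $F$ with its input fixed.

The same is true of the block consisting of that gate atom and one plug. This block is shorter, since all plugs have equally many atoms. Substituting it contradicts minimality.

*Step 2: some $g$-child $X^*$ of $X_1$ has a $z_2$-link.* Otherwise send all spine joints below $X_1$ to $X_1$. Every stem and plug begins with a letter that opens $z_1$. So the $g$-links at $X_1$, with everything below them, can be deleted. The result is a shorter rooted-equivalent τ-feature, since $X_1$ keeps its $z_1$-link.

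*Step 3: the invariant.* Say that a joint $u$ of piece $j$ *displays* a tree $C$ with root label $\lambda$ if both of the following hold.

- For each $m\in M_j$, a path descends from $u$ through at most $\kappa_j$ local links and a lock of class $(\lambda,m)$ to an exit.
- Each immediate subtree of $C$ is displayed by a joint reached from $u$ by descending at most $\kappa_j$ local links, a leave link, $\nu_j$ travel links and an enter link.

We construct $C_0,\dots,C_N$ as in Definition 5, with $C_j$ displayed at the end of a stem below $S_j$.

Consider stage $j$, where $0\le j\le N$. Let $G$ be $F$ without the block headed by the gate atom with output $S_j$. In $G$, at most $\ell_{j-1}$ links of rank $j-1$ lead from $S_{j-1}$ to an exit. For $j=0$ these are $g$ and $z_1$. For $j>0$ the invariant provides them.

All plugs, and all stems of pieces after $j$, are long enough to walk this path and open all its letters. Also, $G$ contains atoms $tie(S_{j-1},\cdot)$ and $arc(\cdot,S_{j-1})$. If $(S_j,S_{j-1})$ were not blocked, we could therefore send all spine joints of the removed block to $S_{j-1}$. As in Step 1, we could then replace the block by its first atom and a plug.

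Hence $(S_j,S_{j-1})$ is blocked. The blocking letter cannot belong to the plug, so it starts the stem of piece $j$.

*Step 4: the case $j=0$.* Stay at $X_2$ along the stem. Now suppose $(u,w)$ is blocked, where $u$ starts segment $i$ and $w\in\{X_1,X_2\}$.

The first two letters of the segment allow us to move to $X^*$. There the blocking letter cannot open $z_2$, so it is the side letter. This yields the lock $(o,m_i)$ below $u$. If $i<r$, we may instead move to $X_1$. There the blocking letter cannot open $z_1$, so we obtain a blocked pair at the start of segment $i+1$.

Thus all $r$ locks lie within $3r$ local links of the start of segment 1, which displays $C_0$.

*Step 5: the case $j\ge1$.* Let $\delta(t)$ be the joint displaying the subtree of $C_{j-1}$ at $t$. Walking down the stem of piece $j-1$ gives a blocked pair $(u,\delta(\text{root}))$, where the type of $u$ is the initial state. It suffices to prove the following claim, by induction on $|F_u|$.

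> If $u$ has type $q$, the node $t$ has label $rd(q)$, and $(u,\delta(t))$ is blocked, then $u$ displays the output of a run from $(q,t)$.

Let $m$ be live for $q$, so that $m\in M_{j-1}$. Use the approach to walk from $\delta(t)$ to the joint just before a lock $(rd(q),m)$. The blocking option there must answer $m$.

If $m\in M_j$, this option is followed by a lock $(wr(q),m)$, which gives the first condition for displaying.

If $m$ is a demand, the option names a state $q'\in m$, which we select. Let $t'$ be any target of $q'$ at $t$. Stay during the option. Use the travel letters to return to $\delta(t)$ and continue to $\delta(t')$, which (1) permits. Stay during the enter letter. We obtain a joint $u'$ of type $q'$ with $(u',\delta(t'))$ blocked. By induction it displays the output of a run from $(q',t')$.

These runs, over all demands and targets, form the required run from $(q,t)$. □

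**Lemma 5** *If the cascade accepts, then $B$ occurs in an irreducible τ-feature.*

*Proof* Fix accepting runs, and identify their nodes with those of $C_1,\dots,C_N$. Build a plain feature $F$ from one copy of the spine, the three $z$-links with their exit atoms, and a tree $T_j$ at each $S_j$. Again put $S_{-1}=X_2$. The tree $T_0$ is one copy of piece 0, and $T_{N+1}=B$.

For $1\le j\le N$, the tree $T_j$ has a stem ending at the root of $C_j$, and every node $v$ of $C_j$ is a joint whose type is its state. Below $v$ we place the approach, all options (a) with their locks, and the stop. For each demand we add the selected option (b) and its travel path. From the end of that path, one enter link leads to each child of $v$ created for the demand. One more leads to a *dummy* joint, which has only an approach and a stop.

The *region* of a node of $C_j$ is the set of joints connected to it by local links. For $C_0$, the node is identified with the start of segment 1.

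*Claim: for $0\le j\le N+1$, no homomorphism $h:T_j\to F$ sends $S_j$ to $S_{j-1}$.*

By Lemma 1(ii), such an $h$ acts by moves. These cannot cross gates, and each exit must go to an exit. For $j=N+1$ the claim holds because plug letters open nothing in piece $N$.

Let $j=0$. The stem stays at $X_2$. If segment $i$ starts at $X_1$ or $X_2$, then $c_i$ also goes to one of these. If it goes to $X_2$, or if $i=r$, the side letter and lock cannot reach an exit. So $i<r$ and $c_i$ goes to $X_1$, where segment $i+1$ then starts. At $i=r$ we have a contradiction.

Let $1\le j\le N$. Call a joint of $T_{j-1}$ *useless for $q$* if it is not an exit and lies in no region of a node labelled $rd(q)$. A joint of type $q$, dummy or not, cannot map to a joint useless for $q$. Indeed, its approach would end at another such joint, from which its stop could not move.

Next we show that no node $v$ of $C_j$ maps into the region of its position $t$, by induction on the height of $v$. Suppose it does, and let $q$ be its state. The approach ends in the same region. The stop must reach an exit, so the approach ends just before a lock $(rd(q),m)$ with $m$ live.

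If $m\in M_j$, neither the option answering $m$ nor the lock after it can move, a contradiction. So $m$ is a demand. Let $q'$ be the state selected for it. Its option cannot move.

By (1), the travel path then crosses no lock or stop, and at most one leave link and one enter link. It crosses these two in the order leave, enter if $q'$ has direction down, and in the opposite order otherwise. Let $w$ be the image of its end. If $w$ lies in the region of a node $t'$, then $t'$ is $t$, or a child of $t$ (direction down), or the parent of $t$ (direction up).

The enter links stay at $w$. If $t'$ exists and has label $rd(q')$, it is a target, and the corresponding child of $v$ contradicts the induction hypothesis. Otherwise $w$ is useless for $q'$, and the dummy gives a contradiction.

Finally, the stem of $T_j$ moves only along the stem of $T_{j-1}$. So the root of $C_j$ maps either to a useless joint or into the region of its position. Both are excluded, which proves the claim.

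*Trimming.* Replace each $T_j$ by a smallest union $T'_j$ of its paths from $S_j$ to exit atoms such that $T_j$ maps into $T'_j$ fixing $S_j$. The result $F'$ is a plain τ-feature in which $B$ occurs. By composition, the claim also holds for homomorphisms $T'_j\to F'$.

Let $h$ be a homomorphism from $F'$ to itself. The root atom forces $h(X_0)$ to be a spine joint, and the $z_0$-link forces $h(X_0)=X_0$. Then $h(X_1)\in\{X_0,X_1\}$, and the $z_1$-link forces $h(X_1)=X_1$. Likewise $h(X_2)\in\{X_1,X_2\}$, and the $z_2$-link forces $h(X_2)=X_2$. The exits of these three links are fixed as well.

Each spine joint lies in at most one gate of each kind. So if $S_{j-1}$ is fixed, then $h(S_j)\in\{S_{j-1},S_j\}$. By the claim, every $S_j$ is fixed, and $h$ maps $T'_j$ into itself.

Let $T''$ be the union of the paths from $S_j$ to the exit atoms in $h(T'_j)$. Send each joint $u$ of $T'_j$ to the lowest joint of $T''$ at or above $h(u)$. Every link still makes a legal move, so by Lemma 1(i), $T'_j$ maps into $T''$. By the choice of $T'_j$, we have $T''=T'_j$.

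Thus the image of $h$ contains every exit atom. It is connected, and every atom of the tree $F'$ lies on a path between two exit atoms. Hence $h$ is onto. □

**Proof of Theorem 5** (i) Take the feature from Lemma 5. An irreducible conjunction maps injectively into every equivalent one, so by Lemma 3 no τ′-feature is equivalent to it.

(ii) By Lemma 4, every rooted-minimal τ-feature is a τ′-feature, and by Lemma 3, $B$ does not occur in it. Both assertions follow. □

**Proof of Theorem 4** We let states and labels carry the parity of the depth in the run, so that adjacent nodes have different labels. The parity is omitted below.

An automaton stays in place by using a state that reads the current label. It moves to all children, or to the parent, by one singleton demand for each other label. It branches universally by several demands, chooses existentially within a demand, and rejects by an empty demand. Steps write a blank unless we say otherwise.

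*Acyclic cascades.* Consider a formula

$$\forall x_1\dots x_n\ \exists y_1(I_1)\dots\exists y_p(I_p)\ \varphi,$$

where $y_k$ may depend only on the $x_i$ with $i\in I_k$. Deciding the truth of such formulas is NEXPTIME-complete (Peterson et al. 2001). We may take $\varphi$ in conjunctive normal form, by adding existential variables that depend on all the $x_i$.

- $A_1$ stays at $o$. It universally chooses a clause and then a value $c$ for each $x_i$, writing $(i,c)$. If no $x$-literal satisfies the clause, it chooses a $y$-literal of the clause, rejecting if there is none. It writes the *request* $\langle k,b\rangle$, where $y_k=b$ makes this literal true.
- $A_2$ descends to all nodes, copying their labels. From each request $\langle k,0\rangle$ it climbs to the root and descends again, without copying, to every request $\langle k,1\rangle$. There it chooses $i\in I_k$ and a bit $c$, and writes $[i,c]$. It climbs to the ancestor of the form $(i,c')$ and rejects if $c'=c$.
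- $A_3$ descends to every node $[i,c]$, climbs to the ancestor of the form $(i,c')$, and rejects if $c'\ne c$.

The ancestor inspected by $A_3$ belongs to the copied assignment of the request $\langle k,0\rangle$. So the cascade accepts exactly when requests can be chosen such that opposite requests for $y_k$ always come from assignments that differ on $I_k$. This is equivalent to the truth of the formula.

The automata have polynomial size. All branches have length $O(n)$, so a step counter makes them acyclic.

*Arbitrary cascades.* Satisfiability of first-order sentences over finite words with order is non-elementary (Stockmeyer 1974). Code letters by sets and positions by singletons. The question becomes whether a sentence $Q_1Z_1\dots Q_kZ_k\,\chi$ with set quantifiers holds in some finite linear order. Here $\chi$ can be checked, in either reading direction, by a deterministic finite automaton of exponential size over $\{0,1\}^k$.

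The first automaton writes a start marker, an existentially chosen number of position symbols, and an end marker.

There follows one automaton for each $Q_i$. It descends to every end marker and writes a start marker. It then climbs to the nearest start marker of its input, copying each position symbol with one more bit, chosen existentially or universally according to $Q_i$. Finally it writes an end marker. Thus each word of the input is reversed and replaced by one freely chosen extension, or by all extensions.

The last automaton descends to every end marker, checks $\chi$ while climbing, and rejects if it fails. The cascade accepts exactly when the sentence is satisfiable, and it is computable in exponential time. □

**Proof of Theorems 1 and 3** An irreducible feature is also minimal, rooted-irreducible and rooted-minimal. A feature that is rooted-equivalent to a shorter τ-feature has none of these four properties. So Theorem 5 reduces acceptance of cascades to every version of the two occurrence problems, and to both versions of the inequivalence of $\tau$ and $\tau'$. Now apply Theorem 4. □

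**Proof of Theorem 2** Let $F$ be a feature and $G$ a conjunction. Write $\alpha_k$ for the $k$-th argument of an atom $\alpha$.

A pair $(x,y)$ of variables of $F$ and $G$ is *refuted* if the atoms below $x$ have no homomorphism to $G$ sending $x$ to $y$. A pair $(\alpha,\beta)$ of atoms with the same predicate is refuted if $\alpha$ with its descendants has no homomorphism to $G$ sending $\alpha$ to $\beta$. Say that $\beta$ *matches $\alpha$ at $y$* if it has the predicate of $\alpha$ and has $y$ in the input place of $\alpha$. Since $F$ is a tree, two facts hold.

(R1) If $(x,y)$ is refuted, then $x$ has a child $\alpha$, called a *witness*, such that $(\alpha,\beta)$ is refuted for every $\beta$ matching $\alpha$ at $y$.

(R2) If $(\alpha,\beta)$ is refuted, then $(\alpha_k,\beta_k)$ is refuted for some output place $k$ of $\alpha$.

The *level* of a variable is the number of atoms above it.

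*Occurrence.* Let $B$ occur in a rooted-irreducible τ-feature $F$, and take $G=F$. Let $K$ consist of this occurrence and its ancestors. We have one more fact.

(R3) If $\beta\ne\alpha$ matches $\alpha$ at the input of $\alpha$, then $(\alpha,\beta)$ is refuted.

Otherwise we could extend the homomorphism by the identity and merge $\alpha$ with $\beta$.

We build a τ-feature $F'$ level by level from copies of atoms of $F$. Let $\pi$ send each copy to its original. Each variable $u$ of $F'$ has two lists, $R(u)$ and $E(u)$, of variables of $F'$ whose level is at most that of $u$. For $w\in R(u)$ the pair $(\pi u,\pi w)$ is refuted. For $w\in E(u)$ we have $\pi w=\pi u$.

Start with a copy of the root, with $R(u)=\emptyset$ and $E(u)=\{u\}$ for its outputs. In round $d$, attach to each variable $u$ of level $d$ copies, with fresh outputs, of:

- one arbitrary child of $\pi u$;
- a witness for $(\pi u,\pi w)$, for each $w\in R(u)$;
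- every child of $\pi u$ in $K$, once for each $w\in E(u)$.

Copies of the last two kinds are *made for* $w$. All atoms at variables of level at most $d$ now exist.

For each new atom $\alpha$ at $u$, consider every $\beta\in F'$ that matches $\alpha$ at $u$ or at the variable for which $\alpha$ was made. By (R1) and (R3), either $(\pi\alpha,\pi\beta)$ is refuted or $\pi\alpha=\pi\beta$. In the first case, choose $k$ by (R2) and add $\beta_k$ to $R(\alpha_k)$. In the second, add $\beta_k$ to $E(\alpha_k)$ for every output place $k$.

Let $\Delta_d$ be the largest number of atoms at a variable of level at most $d$. Then $\Delta_1\le|B|+2$ and $\Delta_{d+1}\le2|B|\Delta_d+2$. There are at most $|\tau|$ levels, so $|F'|$ is at most exponential in a polynomial of the input size.

No homomorphism $F'\to F'$ sends a variable $u$ to some $w\in R(u)$. This follows by induction from the deepest level, since the witness made for $w$ would have an output $\alpha_k$ sent into $R(\alpha_k)$.

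Take a root-preserving homomorphism $h:F'\to F'$ with smallest image $C$. Replacing $h$ by a power, we may assume it is the identity on $C$. Then $C$ is connected and rooted-irreducible. If $u$ is a variable of $C$ and $\alpha$ is a child of $u$ in $F'$, the previous paragraph gives $\pi h(\alpha)=\pi\alpha$. So $h(\alpha)$ is a child of $u$ in $C$, and $C$ is a τ-feature.

Now follow $K$ down from the root, maintaining $h(u)\in E(u)$. Each copy $\alpha$ of an atom of $K$ made for $h(u)$ satisfies $\pi h(\alpha)=\pi\alpha$, and its outputs again satisfy the invariant. Hence $C$ contains a copy of $K$.

The block of $C$ headed by the copy of the first atom of $B$ maps, through $\pi$, onto the copy of $B$. By rooted irreducibility it equals that copy. So $B$ occurs in $C$.

We can therefore guess a typed feature of exponential size and an occurrence of $B$ in it. We then check that it has no root-preserving homomorphism to itself with one atom removed. Each check is polynomial in its size, by dynamic programming on the tree.

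*Template equivalence.* By symmetry, suppose a $\tau_1$-feature $F$ is rooted-equivalent to no $\tau_2$-feature.

Consider pairs $(\beta,a)$, where $\beta$ is an atom of a feature and $a\in\tau_2$ has the same predicate. A *$k$-successor* of $(\beta,a)$, for an output place $k$ of $a$, is a pair $(\beta',a')$ such that $a'$ has input type $a_k$ and $\beta'$ has $\beta_k$ in that input place. A pair over $F$ is *viable* if it has a viable $k$-successor for every output place $k$. This recursion is well founded because $\tau_2$ is acyclic.

Let $U(F)$ be the forest obtained by unfolding all viable successors, starting from the viable pairs of the root of $F$ with an input-free declaration. Each of its trees is a $\tau_2$-feature with a root-preserving homomorphism to $F$. So, with $G=U(F)$, the root of $F$ forms a refuted pair with every root of $U(F)$.

For a feature $F'$ made of copies as above, define $U'$ by the same unfolding over $F'$, using the pairs $(\beta,a)$ for which $(\pi\beta,a)$ is viable. Then $\pi$ induces a homomorphism $U'\to U(F)$. Moreover, every $\tau_2$-feature with a root-preserving homomorphism to $F'$ maps into $U'$, root to root. To see this, pair the image of each atom with its declaration. These pairs are viable by induction from the leaves.

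Repeat the construction of $F'$, with three changes:

- the lists $E$ are empty, and the lists $R$ contain variables of $U'$;
- the lists of the root's outputs are initialized by applying (R2) to each root of $U'$;
- a new atom is compared only with the atoms of $U'$ that match it at the variable for which it was made.

A variable of $U'$ of level at most $d$ lies over a variable of $F'$ of level at most $d$. So its atoms are known in round $d$, and there are at most $|\tau_2|\Delta_d+1$ of them. This gives $\Delta_1\le|\tau_2|+2$ and $\Delta_{d+1}\le|\tau_2|\Delta_d+3$, so $F'$ has exponential size.

The same induction as before shows that $F'$ has no homomorphism to $U'$ taking its root to a root. Hence $F'$ is rooted-equivalent to no $\tau_2$-feature.

To certify inequivalence, guess $F'$ and build $U(F')$. This forest has exponential size, since it has at most $|\tau_2|$ levels. By the two properties of the unfolding shown above, $F'$ is rooted-equivalent to a $\tau_2$-feature exactly when it maps, root to root, into a tree of $U(F')$. This can be checked in exponential time. □

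## References

Bogaert, B., & Tison, S. (1992). Equality and disequality constraints on direct subterms in tree automata. In *STACS 1992*.

Bulín, J., Delić, D., Jackson, M., & Niven, T. (2015). A finer reduction of constraint problems to digraphs. *Logical Methods in Computer Science*, *11*(4).

Cropper, A., & Cerna, D. M. (2025). Efficient rule induction by ignoring pointless rules. arXiv:2502.01232.

Cropper, A., Gouveia, F., & Cerna, D. M. (2025). Honey, I shrunk the hypothesis space (through logical preprocessing). arXiv:2506.06739.

Engelfriet, J. (1991). Iterated stack automata and complexity classes. *Information and Computation*, *95*(1), 21–75.

Engelfriet, J., Inaba, K., & Maneth, S. (2021). Linear-bounded composition of tree-walking tree transducers: linear size increase and complexity. *Acta Informatica*, *58*. arXiv:1904.09203.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, *28*(1), 57–104.

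Gottlob, G., & Fermüller, C. G. (1993). Removing redundancy from a clause. *Artificial Intelligence*, *61*(2), 263–289.

Hell, P., & Nešetřil, J. (1992). The core of a graph. *Discrete Mathematics*, *109*, 117–126.

Kuželka, O., & Železný, F. (2011). Block-wise construction of tree-like relational features with monotone reducibility and redundancy. *Machine Learning*, *83*, 163–192.

Peterson, G., Reif, J., & Azhar, S. (2001). Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, *41*, 957–992.

Stockmeyer, L. J. (1974). *The complexity of decision problems in automata theory and logic*. PhD thesis, MIT.

ten Cate, B., & Dalmau, V. (2015). The product homomorphism problem and applications. In *ICDT 2015*.

Yannakakis, M. (1981). Algorithms for acyclic database schemes. In *VLDB 1981* (pp. 82–94).
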